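\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\EG}{E_{\rm G}}

\title{Estimating Hessian Log-Determinants from Noisy Function Values:\\ Global Error Bounds and Minimax Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model evidence and design criteria often require the log-determinant of a $d\times d$ Hessian that is accessible only through noisy function values. Zhang and Spall estimate it by combining simultaneous perturbations with stochastic Lanczos quadrature (SPSA-SLQ). Their error bound counts only runs with large Lanczos residuals and small product errors. For a safeguarded version of their estimator, we bound the root-mean-square error over all runs, with explicit constants, and show that product noise survives probe averaging only at second order. We then determine, up to absolute constants, how many evaluations the best adaptive method needs for any absolute error $\eta\le1$. At fixed positive noise and fourth-derivative bounds, the answer is $\Theta(d^4/\eta^4)$, whereas the earlier bound calls for order $d^9/\eta^6$. For bounded condition number, a new matrix-free estimator attains this rate with storage nearly linear in $d$.
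\end{abstract}

\section{Introduction}

Laplace approximations and D-optimal designs both depend on the determinant of a curvature matrix. An absolute error $\eta$ in its logarithm changes the determinant by a factor $e^{\pm\eta}$. When the criterion comes from a simulation, the main cost of reaching such an accuracy is the number of noisy evaluations.

Simultaneous perturbation stochastic approximation (SPSA) \cite{spall} obtains derivative estimates from function values, and stochastic Lanczos quadrature (SLQ) \cite{ubaru} obtains a log-determinant from Hessian-vector products (HVPs). Zhang and Spall \cite{zs} join the two. Their Theorem~1 bounds a restricted root-mean-square error (RMSE), in which a run counts as error-free if an exact Lanczos residual is small or an HVP error is large. Its constant depends on the residual margin through an induction over the Lanczos steps.

Related work treats parts of this problem. Inexact Krylov and Lanczos processes are analyzed in \cite{simoncini,musco}, and finite-difference Lanczos in \cite{granziol}. Adams et al.\ \cite{adams} estimate spectral sums from unbiased noisy products, but finite differences are biased, and reducing their bias raises their noise. Minimax results exist for gradients estimated from noisy values \cite{lam} and for log-determinants and other functionals estimated from Gaussian samples \cite{cai,kz}. We know of no earlier minimax rate for a Hessian log-determinant from adaptively chosen noisy values.

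Theorem~\ref{thm:global} removes both restrictions from the bound of \cite{zs} and improves its order. Theorem~\ref{thm:minimax} gives matching upper and lower bounds over all methods, jointly in dimension, accuracy, noise, smoothness, and radius. Theorem~\ref{thm:free} gives the matrix-free method. All statements concern exact arithmetic.

\section{Problem Formulation}

We place the point of interest at the origin. For a criterion $\Phi$ on $\R^d$, the target is
\[
\cL=\log\det H,\qquad H=\nabla^2\Phi(0).
\]
An evaluation at $x$ returns $\Phi(x)+\epsilon(x;\xi)$, where $\xi$ is a random input. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sym(A)=(A+A^\top)/2$, and $\off(A)$ for $A$ with its diagonal set to zero.

\begin{assumption}\label{ass:smooth}
Evaluations are made in the ball $\|x\|<r_0$. There $\Phi$ is four times continuously differentiable, and $|\nabla^4\Phi(x)[u_1,u_2,u_3,u_4]|\le M_4$ for unit vectors $u_i$. Also $\mu I\preceq H\preceq LI$ for a known $\mu>0$.
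\end{assumption}

Put $\kappa=L/\mu$. Dividing all evaluations by $\mu$ shifts $\cL$ by a known constant, so \emph{every proof takes $\mu=1$}. Constants in $\cO$, $\Omega$, and $\Theta$ are absolute unless indicated otherwise.

All our estimators use the four-point contrast
\begin{align*}
D(x,y)&=\tfrac14[\Phi(x+y)-\Phi(x-y)-\Phi(-x+y)+\Phi(-x-y)]\\
&=\tfrac14\int_{-1}^1\!\int_{-1}^1x^\top\nabla^2\Phi(sx+ty)\,y\,ds\,dt,
\qquad \|x\|+\|y\|<r_0 .
\end{align*}
Its noisy version is denoted by $\widetilde D$. The linear term in the Taylor expansion of $\nabla^2\Phi$ has zero integral, so
\begin{equation}
|D(x,y)-x^\top Hy|\le\tfrac16M_4\|x\|\|y\|(\|x\|^2+\|y\|^2).
\label{eq:contrast}
\end{equation}

\section{Safeguarded SPSA-SLQ Estimator}

For a unit vector $v$, steps $c,h>0$, and sign vectors $\Delta_k\in\{\pm1\}^d$, the SPSA product is
\begin{equation}
\widehat{Hv}=\frac1N\sum_{k=1}^N\frac{\widetilde D(hv,c\Delta_k)}{ch}\,\Delta_k .
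\label{eq:hvp}
\end{equation}
Fix a depth $m\le d$ and let $f(x)=\log\max\{x,\mu/2\}$. The estimate $\widehat\cL$ is the mean of $n_v$ independent outputs of the following procedure.
\begin{enumerate}
\item Draw a Rademacher probe $z$, uniform on $\{\pm1\}^d$, and set $q_1=z/\sqrt d$.
\item For $j=1,\ldots,m$, compute $\widehat u_j=\widehat{Hq_j}=Hq_j+\omega_j$. For $j<m$, orthogonalize $\widehat u_j$ against $q_1,\ldots,q_j$ and normalize the residual $r_j$ to obtain $q_{j+1}$. If $r_j=0$, take any unit vector orthogonal to $q_1,\ldots,q_j$.
\item With $V=[q_1,\ldots,q_m]$ and $S=\sym(V^\top[\widehat u_1,\ldots,\widehat u_m])$, output $d\,e_1^\top f(S)e_1$.
\end{enumerate}
This is Algorithm~1 of \cite{zs} with two safeguards: it continues past small residuals, and it floors the eigenvalues of $S$ at $\mu/2$. It always returns an estimate and uses $4n_vmN$ evaluations.

\section{Global Log-Determinant Error Analysis}

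We bound the product errors first and then their effect on one probe. Theorem~\ref{thm:global} averages over probes.

\subsection{A Sharper HVP Bias Bound}

Let $\mathscr F$ be the history before a product, including its input $v$. We keep the noise condition of \cite{zs}, which allows a shared random input within a replicate.

\begin{assumption}\label{ass:noise}
The steps satisfy $h+c\sqrt d<r_0$. Given $\mathscr F$, the replicates in \eqref{eq:hvp} are independent and identically distributed, with Rademacher $\Delta_k$. The error $\zeta_k=(\widetilde D-D)(hv,c\Delta_k)/(ch)$ satisfies $\E[\zeta_k\mid\mathscr F,\Delta_k]=0$ and $\E[\|\zeta_k\Delta_k\|^2\mid\mathscr F]\le\nu$.
\end{assumption}

The bias bound in \cite{zs} is $b_d=M_4d(h^2+dc^2)/6$. Its leading factor $d$ is unnecessary.

\begin{lemma}[Product error]\label{lem:hvp}
Under Assumptions~\ref{ass:smooth} and \ref{ass:noise}, put
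\[
b=\min\Bigl\{b_d,\frac{M_4(h^2+5dc^2)}6\Bigr\},\qquad
\delta^2=b^2+\frac{(\sqrt{d-1}\,L+b_d)^2+\nu}{N}.
\]
Then $\omega=\widehat{Hv}-Hv$ satisfies $\|\E[\omega\mid\mathscr F]\|\le b$ and $\E[\|\omega\|^2\mid\mathscr F]\le\delta^2$.
\end{lemma}
\begin{proof}
Condition on $\mathscr F$. By \eqref{eq:contrast}, a noiseless replicate equals
\begin{equation}
\Delta\Delta^\top Hv+R(\Delta)\Delta,\qquad |R(\Delta)|\le b_d/\sqrt d .
\label{eq:replicate}
\end{equation}
Hence the bias is at most $b_d$.

For the other bound, let $g(x)=\frac1{2h}\int_{-h}^hv^\top\nabla\Phi(x+sv)\,ds$, whose third derivatives are bounded by $M_4$. The replicate is $[g(c\Delta)-g(-c\Delta)]\Delta/(2c)$, so its $i$th coordinate has mean $\E[g(c\Delta)\Delta_i]/c$. Fix all signs except $\Delta_i$. The conditional mean of $g(c\Delta)\Delta_i/c$ is the average of $\partial_ig$ over a segment of length $2c$. The conditional mean of $\partial_ig(c\Delta)$ is the trapezoidal approximation to that average, with error at most $M_4c^2/3$. Thus the mean replicate is within $M_4\sqrt d\,c^2/3$ of
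\[
\E\nabla g(c\Delta)=\E\,\nabla^2\Phi(sv+c\Delta)v,\qquad s\text{ uniform on }[-h,h].
\]
The displacement $sv+c\Delta$ has mean zero and mean squared length $h^2/3+dc^2$. By Taylor's formula, the last expectation is within $M_4(h^2/3+dc^2)/2$ of $Hv$. The two errors sum to at most $M_4(h^2+5dc^2)/6$.

As in \cite{zs}, \eqref{eq:replicate} and $\E\|(\Delta\Delta^\top-I)u\|^2=(d-1)\|u\|^2$ bound the total variance of a noiseless replicate by $(\sqrt{d-1}L+b_d)^2$. The noise is uncorrelated with it and adds at most $\nu$. Averaging $N$ replicates gives $\delta^2$.
\end{proof}

\subsection{Projection Stability without a Residual Margin}

The proof in \cite{zs} compares $V$ with the exact Lanczos basis, which is unstable near a small residual. We instead view $V$ as an exact basis for a nearby matrix, as is customary for inexact Krylov methods \cite{simoncini}. A variational formula then isolates the linear part of the error. Define
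\[
\EG=2\min_{\deg p\le2m-1}\ \max_{x\in[\mu,L]}|\log x-p(x)|,\qquad
G=\int_0^\infty x_tx_t^\top dt,\quad x_t=(H+tI)^{-1}q_1 .
\]
The matrix $G$ depends only on $H$ and the probe, and $\|G\|_F\le\tr G=q_1^\top H^{-1}q_1\le1/\mu$.

\begin{lemma}[Global projection perturbation]\label{lem:proj}
For arbitrary product errors $W=[\omega_1,\ldots,\omega_m]$, put
\[
w=\|W\|_F/\mu,\qquad Z=e_1^\top f(S)e_1-q_1^\top\log(H)q_1,\qquad \Lambda=\sum_{j=1}^m\omega_j^\top Gq_j .
\]
Then
\begin{align}
|Z|&\le\EG+8w,\label{eq:first}\\
|Z-\Lambda|&\le2\EG+144w^2.\label{eq:second}
\end{align}
\end{lemma}
\begin{proof}
For $M\succ0$, write $\cD(M)=e_1^\top\log(V^\top MV)e_1-q_1^\top\log(M)q_1$.

\emph{A nearby exact process.} Extend $V$ to an orthonormal basis $q_1,\ldots,q_d$. For $j<m$ and $i>j+1$, we have $q_i^\top\widehat u_j=0$, so $q_i^\top Hq_j=-q_i^\top\omega_j$. Setting these entries and their transposes to zero gives a symmetric $H'$ with $\|H'-H\|_F\le\sqrt2w$. Let $\phi$ be an affine function with $\phi(1-\sqrt2w)=1$ and $\phi(L+\sqrt2w)=L$. It moves each point between these arguments by at most $\sqrt2w$. Thus $K=\phi(H')$ satisfies
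\[
I\preceq K\preceq LI,\qquad\|K-H\|\le3w,\qquad
Kq_j\in\operatorname{span}(q_1,\ldots,q_{j+1})\quad(j<m).
\]
The last property gives $K^jq_1=V(V^\top KV)^je_1$ for $j<m$. Therefore $q_1^\top p(K)q_1=e_1^\top p(V^\top KV)e_1$ whenever $\deg p\le2m-1$. Both matrices have spectra in $[1,L]$, so $|\cD(K)|\le\EG$.

\emph{First-order bound.} The formula $\log x=\int_0^\infty[(1+t)^{-1}-(x+t)^{-1}]\,dt$ and the resolvent identity give $\|\log A-\log A'\|\le\|A-A'\|$ for $A,A'\succeq I$. Hence $|\cD(H)|\le\EG+6w$. Since $f$ is $2$-Lipschitz, expansion in the two eigenbases gives $\|f(A)-f(A')\|_F\le2\|A-A'\|_F$ for all symmetric $A,A'$. Applying this with $\|S-V^\top HV\|_F\le w$ proves \eqref{eq:first}.

\emph{Second-order bound.} We have $|\Lambda|\le w\|GV\|_F\le w$. If $w>1/16$, then $9w\le144w^2$, and \eqref{eq:second} follows from \eqref{eq:first}.

Suppose $w\le1/16$. Put $E=\sym(WV^\top)$ and $B=H+E$. Then $\|E\|\le w$, $S=V^\top BV$, and $f(S)=\log S$. Two applications of the resolvent identity give
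\begin{equation}
Z=\cD(B)+\Lambda-\int_0^\infty x_t^\top E(B+tI)^{-1}Ex_t\,dt,
\label{eq:expand}
\end{equation}
and the integral lies in $[0,w^2]$. With $\|x\|_A^2=x^\top Ax$, completing the square gives
\[
\cD(M)=\int_0^\infty\min_{y\in\operatorname{range}V}\|q_1-(M+tI)y\|^2_{(M+tI)^{-1}}\,dt\ \ge0 .
\]
For $M=K$, the minimizer is $y_t=V(V^\top KV+tI)^{-1}e_1$, and $\|y_t\|\le(1+t)^{-1}$. Use $y_t$ as a trial vector for $M=B$. Since $\|B-K\|\le4w\le1/4$,
\[
(B+tI)^{-1}\preceq\tfrac43(K+tI)^{-1},\qquad
\int_0^\infty\|(B-K)y_t\|^2_{(K+tI)^{-1}}\,dt\le8w^2 .
\]
The triangle inequality yields $\cD(B)\le\frac43(\sqrt{\EG}+\sqrt8\,w)^2\le2\EG+32w^2$. Substitution in \eqref{eq:expand} proves \eqref{eq:second}.
\end{proof}

\subsection{Total Error over All Runs}

The average of $n_v$ exact forms $z^\top\log(H)z$ has mean $\cL$ and standard deviation $E_{\rm tr}=\sqrt{2/n_v}\,\|\off(\log H)\|_F$ \cite{hutchinson}.

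\begin{theorem}[Global total log-determinant error]\label{thm:global}
Under Assumptions~\ref{ass:smooth} and \ref{ass:noise}, for all $1\le m\le d$ and $N,n_v\ge1$,
\begin{align}
\bigl(\E(\widehat\cL-\cL)^2\bigr)^{1/2}&\le E_{\rm tr}+d\EG+\frac{8d\sqrt m}{\mu}\,\delta,\label{eq:A}\\
\bigl(\E(\widehat\cL-\cL)^2\bigr)^{1/2}&\le E_{\rm tr}+3d\EG
+\underbrace{\frac{d\sqrt m}{\mu}\,b}_{\text{HVP bias}}
+\underbrace{\frac{8d\sqrt m}{\mu\sqrt{n_v}}\,\delta}_{\text{averaged noise}}
+\underbrace{\frac{144\,dm}{\mu^2}\,\delta^2}_{\text{second order}}.\label{eq:B}
\end{align}
\end{theorem}
\begin{proof}
The error is the trace-sampling error plus $d$ times the mean of $n_v$ independent variables $Z$. Lemma~\ref{lem:hvp} gives $\E w^2\le m\delta^2$. By \eqref{eq:first}, $(\E Z^2)^{1/2}\le\EG+8\sqrt m\,\delta$, which proves \eqref{eq:A}.

The vector $Gq_j$ is determined before $\omega_j$ is drawn, so
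\[
|\E\Lambda|\le b\,\E\sum_j\|Gq_j\|\le b\sqrt m\,\E\|GV\|_F\le b\sqrt m .
\]
By \eqref{eq:second}, $|\E Z|\le2\EG+b\sqrt m+144m\delta^2$. The mean of the $n_v$ variables has standard deviation at most $(\EG+8\sqrt m\,\delta)/\sqrt{n_v}$. Adding these bounds proves \eqref{eq:B}.
\end{proof}

Theorem~1 of \cite{zs} bounds the restricted RMSE by $E_{\rm tr}+d\EG+2dC_m\sqrt m\,\delta'/\mu$. There $\delta'\ge\delta$ has $b_d$ in place of $b$, and $C_m$ depends on $m$, $L$, and the residual margin. On the runs counted there, their algorithm completes with $S\succeq(\mu/2)I$, so the two estimators coincide. Thus \eqref{eq:A} gives their inequality with $C_m$ replaced by $4$, and extends it to all runs. In \eqref{eq:B}, the term linear in $\delta$ also decays with the number of probes.

\begin{remark}[The second-order term is necessary]
Take $\Phi(x)=\|x\|^2/2$ without noise, $\mu=L=1$, and $m=2\le d$. Then $E_{\rm tr}=\EG=b=0$ and $\delta^2=(d-1)/N$. We have $S_{11}=1+q_1^\top\omega_1$ and $S_{12}=(\|r_1\|+q_1^\top\omega_2)/2$, with conditionally centered $\omega_j$. Expanding $f$ at $1$ gives, for fixed $d$ and $N\to\infty$,
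\[
\E Z=-\tfrac12\E[(q_1^\top\omega_1)^2+S_{12}^2]+\cO_d(N^{-3/2})\le-\tfrac18\E\|\omega_1\|^2+\cO_d(N^{-3/2}).
\]
For every $n_v$, the bias therefore has magnitude at least $(1-o(1))\,d\delta^2/8$.
\end{remark}

\section{Minimax Evaluation Cost}

We now allow any method. In this section, each evaluation uses a fresh independent input $\xi$, with $\E\epsilon(x;\xi)=0$ and $\E\epsilon(x;\xi)^2\le\sigma^2$. This replaces Assumption~\ref{ass:noise}. The parameters $\mu,L,r_0>0$ and $M_4,\sigma\ge0$ are known, and throughout
\[
d\ge4,\qquad L\ge2\mu,\qquad0<\eta\le1 .
\]
This tolerance range is the one considered in \cite[Remark~1]{zs}.

Let $Q^\star(\eta)$ be the smallest evaluation budget with which some randomized adaptive method estimates $\cL$ within $\eta$ with probability at least $2/3$, for every admissible criterion and noise law. We will show that $Q^\star(\eta)$ has the order of
\begin{equation}
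\Psi(\eta)=d^2+\frac{\sigma^2}{\mu^2r_0^4}\Bigl(\frac{d^3}{\eta}+\frac{d^2}{\eta^2}\Bigr)+\frac{\sigma^2M_4^2}{\mu^4}\,\frac{d^4}{\eta^4}.
\label{eq:psi}
\end{equation}
Define $\cC(\beta)=\sigma^2/(r_0^4\beta^2)+\sigma^2M_4^2/\beta^4$. For $\mu=1$,
\begin{equation}
d^2+d^2\,\cC\bigl(\sqrt{\eta/d}\bigr)+\cC(\eta/d)\le2\Psi(\eta).
\label{eq:split}
\end{equation}
Both estimators below follow this split. They compute about $d$ products at the coarse accuracy $\sqrt{\eta/d}$, and then measure a linear functional of $H$ at the fine accuracy $\eta/d$ to cancel the first-order error. Corrections of this kind are standard in semiparametric estimation \cite{bickel,chernozhukov}.

\subsection{Measurements with Directional Variance Control}

Hadamard perturbations \cite{bhatnagar} and random orthogonal frames \cite{feng} are known to cancel the leading perturbation error. We randomize the former to control the remaining variance in every direction.

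\begin{lemma}[Products and bilinear forms]\label{lem:measure}
Let $\beta>0$, $n\ge1$, and $u,v\in\R^d$. The following are possible with $\cO(d)$ storage.
\begin{enumerate}
\item[(a)] With $\cO(d+d\,\cC(\beta))$ evaluations, estimate $Hv$ with an error $\omega$ satisfying $\|\E\omega\|\le\beta\|v\|$ and $\Cov\omega\preceq\beta^2\|v\|^2I$.
\item[(b)] With $\cO(1+\cC(\beta)/n)$ evaluations, estimate $u^\top Hv$ with absolute bias at most $\beta\|u\|\|v\|$ and variance at most $n\beta^2\|u\|^2\|v\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
By scaling, take $\|u\|=\|v\|=1$. Set $h^2=\min\{r_0^2/9,\beta/M_4\}$, so that $\sigma^2/(h^4\beta^2)\le81\,\cC(\beta)$. By \eqref{eq:contrast}, $\widetilde D(hu,hv)/h^2$ has bias at most $\beta$. Its variance is at most $\sigma^2/(4h^4)$, so averaging proves (b).

For (a), let $P$ be the power of two with $d<P\le2d$. Let $\mathsf H$ be the $P\times P$ Walsh-Hadamard sign matrix, whose entries can be generated as needed. A block consists of the $P$ vectors with coordinates $\Delta_{ki}=s_i\mathsf H_{k,\pi(i)}$, where $s$ is Rademacher and $\pi:\{1,\ldots,d\}\to\{1,\ldots,P\}$ is an independent uniform injection. Use independent blocks in \eqref{eq:hvp}, with $c=h/\sqrt d$ and $N$ the least positive multiple of $P$ that is at least $d\sigma^2/(h^4\beta^2)$.

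Each $\Delta_k$ is Rademacher, so the proof of Lemma~\ref{lem:hvp} bounds the bias by $M_4h^2\le\beta$. The noise contributes covariance at most $\sigma^2I/(4c^2h^2N)\preceq\beta^2I/4$. In each block, $\sum_k\Delta_k\Delta_k^\top=PI$. By \eqref{eq:replicate}, the noiseless error in a unit direction $u$ is therefore the average of $F(\Delta_k)$, where
\[
F(\Delta)=R(\Delta)\,u^\top\Delta,\qquad\E F^2\le d\beta^2/9 .
\]

For distinct $k,k'$ in one block, the signs $\chi_i=\Delta_{ki}\Delta_{k'i}$ are independent of $\Delta_k$. They are distributed as $d$ coordinates of a uniform vector in $\{\pm1\}^P$ with sum zero. Expanding $F(\Delta)=\sum_TF_T\prod_{i\in T}\Delta_i$ gives
\[
\Cov(F(\Delta_k),F(\Delta_{k'}))=\sum_{T\ne\emptyset}F_T^2\,\E\prod_{i\in T}\chi_i .
\]
The last expectation is the coefficient of $x^{|T|}$ in $(1-x^2)^{P/2}$ divided by $\binom P{|T|}$. It vanishes for odd $|T|$. For $|T|=2j$, we have $1\le j<P/2$, and its modulus is
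\[
\binom{P/2}j\Big/\binom P{2j}\le\binom{P/2}j^{-1}\le\frac2P .
\]
So a block mean has variance at most $3\E F^2/P$. The full mean has variance at most $3\E F^2/N\le\beta^2/3$. Adding the noise proves (a).
\end{proof}

\subsection{A Corrected Full-Matrix Estimator}

Put $\alpha=10^{-5}\eta$. Form $\widehat H$ by estimating the columns $He_j$ independently, using Lemma~\ref{lem:measure}(a) with $\beta=\sqrt{\alpha/d}$. Do not symmetrize it. If $\det\widehat H\le0$, return zero. Otherwise estimate each term of
\[
\tr(H\widehat H^{-1})=\sum_{i=1}^de_i^\top H(\widehat H^{-1}e_i)
\]
by Lemma~\ref{lem:measure}(b), with $\beta=\alpha/d$ and $n=d$. If $\widehat t$ is the sum, return
\begin{equation}
\log\det\widehat H+\widehat t-d .
\label{eq:dense}
\end{equation}
The analysis adapts the orthogonal expansion of a random characteristic polynomial used in \cite{basak,bordenave}. It needs only two moments of the noise.

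\begin{lemma}[Determinants with independent columns]\label{lem:det}
Let $Y\in\mathbb C^{d\times d}$ have independent centered columns with $\E y_jy_j^*\preceq(a/d)I$, where $a<1$. Then
\[
\E|\det(I+Y)-1|^2\le\frac a{1-a},\qquad\E\|\adj(I+Y)\|_F^2\le\frac d{(1-a)^2}.
\]
\end{lemma}
\begin{proof}
The modulus of a $k\times k$ minor is the product of the distances from each of its columns to the span of the preceding ones. Given linearly independent preceding columns, the $j$th squared distance has mean at most $(k-j+1)a/d$. Hence the minor has second moment at most $k!(a/d)^k$. Minors with different column sets are orthogonal in $L^2$, because some centered independent column enters exactly one of them, and does so linearly.

The expansion of $\det(I+Y)-1$ in principal minors thus has second moment at most $\sum_{k\ge1}\binom dkk!(a/d)^k\le a/(1-a)$.

Entry $(j,i)$ of the adjugate is the determinant of $I+Y$ with column $j$ replaced by $e_i$. Expand it over the set $T\not\ni j$ of columns taken from $Y$. A term vanishes unless $i\in T\cup\{j\}$, and is otherwise a signed minor with column set $T$. Row $j$ therefore has mean squared norm at most $\sum_{k\ge0}\binom{d-1}k(k+1)\,k!(a/d)^k\le(1-a)^{-2}$.
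\end{proof}

\begin{lemma}[Upper bound]\label{lem:upper}
The estimate \eqref{eq:dense} uses $\cO(\Psi(\eta))$ evaluations and is within $\eta$ of $\cL$ with probability at least $0.96$.
\end{lemma}
\begin{proof}
The cost follows from Lemma~\ref{lem:measure} and \eqref{eq:split}. Write $X=H^{-1}\widehat H-I=B+X_0$ with $B=\E X$. Then $\|B\|_F^2\le\alpha$, and $X_0$ has independent centered columns with covariance at most $(\alpha/d)I$. For complex $|t|\le\rho:=1/(50\sqrt\alpha)$, define
\[
Y(t)=t(I+tB)^{-1}X_0,\qquad p(t)=\det(I+Y(t))=\frac{\det(I+tX)}{\det(I+tB)} .
\]
Since $\|tB\|\le1/50$, Lemma~\ref{lem:det} applies to $Y(t)$ with $a=49^{-2}$. Cauchy's formula on $|t|=\rho$ gives $\E\sup_{|t|\le\rho/2}|p(t)-1|^2\le4/2400$. By Markov's inequality, with probability at least $0.97$,
\begin{equation}
\sup_{|t|\le\rho/2}|p(t)-1|\le\tfrac12,\qquad\|\adj(I+Y(1))\|_F\le8\sqrt d .
\label{eq:good}
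\end{equation}

Assume \eqref{eq:good}, and put
\[
g(t)=\log p(t)+\sum_{k\ge2}\frac{(-1)^{k-1}}kt^k\tr B^k,
\]
using the principal logarithm. Because $|\tr B^k|\le\|B\|_F^k$ for $k\ge2$, the function $g$ is holomorphic with $|g|\le1$ on $|t|\le\rho/2$. It is real for real $t$, vanishes at $0$, and satisfies $e^{g(t)+t\tr B}=\det(I+tX)$. As $\rho\ge4$, this shows that $\det\widehat H>0$ and
\[
g(1)-g'(1)=\log\det(I+X)-\tr[(I+X)^{-1}X]=\log\det\widehat H+\tr(H\widehat H^{-1})-d-\cL .
\]
The linear Taylor coefficient of $g$ cancels on the left. Cauchy's coefficient bounds give
\[
|g(1)-g'(1)|\le\sum_{k\ge2}(k-1)(2/\rho)^k\le16/\rho^2=0.4\,\eta .
\]

Finally, $\widehat H=H(I+B)(I+Y(1))$ and \eqref{eq:good} give $\|\widehat H^{-1}\|_F\le32\sqrt d$. Given $\widehat H$, the bias and standard deviation of $\widehat t$ are then each at most $32\alpha$. By Chebyshev's inequality, its error is at most $352\alpha<0.6\,\eta$ with conditional probability at least $0.99$.
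\end{proof}

\subsection{Matching Lower Bound}

We use two-point and two-prior testing arguments \cite[Ch.~2]{tsybakov}. The next lemma limits how well adaptive measurements can identify the variance of a Gaussian prior.

\begin{lemma}[Testing a prior variance]\label{lem:test}
Let $X\sim\mathcal N(0,p^{-1}I)$ in a Euclidean space. A method observes $y_t=\langle a_t,X\rangle+\sigma\xi_t$ for $t=1,\ldots,Q$, with independent standard normal $\xi_t$ and adaptively chosen $\|a_t\|\le\bar a$. If $\sigma=0$, assume the $a_t$ are linearly independent. The total variation distance between the transcript laws for $p=p_0$ and $p=(1+s)p_0$, $s>0$, satisfies
\[
1-\mathrm{TV}^2\ge e^{-\mathcal Ks^2/4},\qquad\mathcal K=Q\min\{1,\bar a^2/(\sigma^2p_0)\}.
\]
\end{lemma}
\begin{proof}
Condition on the method's random seed. A transcript $y$ determines the $a_t$ and their Gram matrix $\Gamma$. Given the past, the posterior of $X$ is the same as if the past queries had been fixed in advance. So the density $\varphi_p(y)$ equals the $\mathcal N(0,\Gamma/p+\sigma^2I)$ density at $y$. Let $\lambda_i$ be the eigenvalues of $\Gamma$ and $\tilde y_i$ the coordinates of $y$ in its eigenbasis. Up to a constant,
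\[
\log\varphi_p(y)=\frac12\sum_i\Bigl[\log p-\log(\lambda_i+\sigma^2p)-\frac{\tilde y_i^2\,p}{\lambda_i+\sigma^2p}\Bigr].
\]
The function $p/(\lambda_i+\sigma^2p)$ is concave in $p$. For $p\ge p_0$, it follows that
\[
\partial_p^2\log\varphi_p(y)\ge-\frac1{2p^2}\sum_i\Bigl[1-\Bigl(\frac{\sigma^2p}{\lambda_i+\sigma^2p}\Bigr)^2\Bigr]
\ge-\frac1{p^2}\sum_i\frac{\lambda_i}{\lambda_i+\sigma^2p}\ge-\frac{\mathcal K}{p_0^2},
\]
where we used $\tr\Gamma\le Q\bar a^2$. Hence, for every $y$,
\[
\sqrt{\varphi_{p_0}(y)\,\varphi_{(1+s)p_0}(y)}\ge e^{-\mathcal Ks^2/8}\,\varphi_{(1+s/2)p_0}(y).
\]
Integrate over $y$ and the seed, and apply Le Cam's inequality $(\int\sqrt{\varphi\varphi'})^2\le1-\mathrm{TV}^2$.
\end{proof}

\begin{theorem}[Minimax evaluation cost]\label{thm:minimax}
There are absolute constants $c_1,c_2>0$ such that, for all $d\ge4$, $L\ge2\mu$, $r_0>0$, $M_4,\sigma\ge0$, and $0<\eta\le1$,
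\[
c_1\Psi(\eta)\le Q^\star(\eta)\le c_2\Psi(\eta).
\]
The lower bound holds already for $\mathcal N(0,\sigma^2)$ noise.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:upper} is the upper bound. Consider a successful method with budget $Q$ under Gaussian noise. We may assume that it makes exactly $Q$ evaluations.

\emph{A common shift of the eigenvalues.} Put $a=2\eta/d\le1/2$ and $r^2=3a/M_4$, and take
\[
\Phi_\pm(x)=\tfrac34\|x\|^2\pm ar^2\bigl(1-e^{-\|x\|^2/(2r^2)}\bigr).
\]
If $M_4=0$, use the limit $r\to\infty$. For a standard normal vector $\xi$, we have $e^{-\|x\|^2/2}=\E\cos(\xi^\top x)$. By H\"older's inequality, the fourth derivative of this function has norm at most $3$. Thus $\Phi_\pm$ are admissible, with Hessians $(3/2\pm a)I$.

Their log-determinants differ by at least $4ad/3>2\eta$. The two transcript laws must therefore be at total variation distance at least $1/3$, and in particular $Q\ge1$. On the ball, $|\Phi_+-\Phi_-|\le\vartheta:=\min\{ar_0^2,6a^2/M_4\}$. For $\sigma>0$, the chain rule bounds the Kullback-Leibler divergence by $Q\vartheta^2/(2\sigma^2)$. Pinsker's inequality gives
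\begin{equation}
Q=\Omega\bigl(1+\cC(\eta/d)\bigr).
\label{eq:lb1}
\end{equation}
This accounts for the $\eta^{-2}$ and $\eta^{-4}$ terms of \eqref{eq:psi}. It also proves the theorem for $d<10^7$, since $\Psi(\eta)\le d^2(1+\cC(\eta/d))$.

\emph{A change in the spread of the eigenvalues.} Let $d\ge10^7$. The space $\mathcal V$ of traceless symmetric matrices, with the Frobenius inner product, has dimension $J\in[d^2/2,d^2]$. Draw $X\sim\mathcal N(0,\tau I)$ in $\mathcal V$, and take $\Phi(x)=x^\top Hx/2$ with $H=\frac32I+X$. We compare
\[
\tau_0=10^{-5}\eta/d\qquad\text{and}\qquad\tau_1=\tau_0/(1+s),\quad s=10^7/d\le1 .
\]
The matrix $X/\sqrt\tau$ is distributed as the projection onto $\mathcal V$ of a matrix with independent standard normal entries. The latter has expected spectral norm at most $2\sqrt d$ \cite[Thm.~7.3.1]{vershynin}, so Jensen's inequality gives $\E\|X\|\le2\sqrt{\tau d}$. Under either prior, Markov's inequality shows that $\|X\|\le1/2$, and hence that $\Phi$ is admissible, with probability at least $0.987$.

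Let $g(x)=2x/3-\log(1+2x/3)$ on $[-1/2,1/2]$, extended to a $C^2$ function on $\R$ with $1/4\le g''\le1$. Since $\tr X=0$,
\[
\cL=d\log\tfrac32-\tr g(X)\qquad\text{when }\|X\|\le\tfrac12 .
\]
We have $|g'(x)|\le|x|$ and $xg'(x)\ge x^2/4$. The Gaussian Poincar\'e inequality $\Var F(X)\le\tau\E\|\nabla F(X)\|_F^2$ gives
\[
\Var\tr g(X)\le\tau^2J\le(10^{-5}\eta)^2 .
\]
The mean $\psi(\tau)=\E\tr g(X)$ satisfies $\psi'(\tau)=\E\tr[Xg'(X)]/(2\tau)\ge J/8$. Therefore
\[
\psi(\tau_0)-\psi(\tau_1)\ge d^2s\tau_0/32>3\eta .
\]

By Chebyshev's inequality and the method's guarantee, under prior $i$ the output is within $3\eta/2$ of $d\log\frac32-\psi(\tau_i)$ with probability at least $0.65$. These two intervals are disjoint, so $\mathrm{TV}\ge0.3$.

Apart from a known term, an evaluation at $x_t$ measures $\langle a_t,X\rangle$, where $a_t$ is the projection of $x_tx_t^\top/2$ onto $\mathcal V$. Thus $\|a_t\|_F\le r_0^2/2$. If $\sigma=0$, we may assume $Q\le J$, since otherwise the claim holds. We may then replace each linearly dependent measurement, whose answer is already known, by an independent one. Lemma~\ref{lem:test} with $p_0=1/\tau_0$ gives $e^{-\mathcal Ks^2/4}\le0.91$, that is,
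\[
Q\min\{1,r_0^4\tau_0/(4\sigma^2)\}=\Omega(d^2).
\]
Hence $Q=\Omega(d^2+\sigma^2d^3/(r_0^4\eta))$. Together with \eqref{eq:lb1}, this completes the proof.
\end{proof}

\subsection{Attaining the Rate without Forming the Hessian}

The estimate \eqref{eq:dense} stores $d^2$ numbers. To avoid this, put $A=(LI-H)/(L-\mu)$ and $\gamma=1-1/\kappa$. Then $\|A\|\le1$ and
\begin{equation}
\cL=d\log L-\sum_{k\ge1}\frac{\gamma^k}k\tr A^k .
\label{eq:series}
\end{equation}
With $\mu=1$, we have $L-\mu\ge1$, so Lemma~\ref{lem:measure} also holds for $A$. As in \cite{adams}, we build powers from independent products. We couple two such chains so that their errors, including their biases, enter only through products with each other.

\begin{lemma}[Corrected trace moments]\label{lem:moment}
Let $\mu=1$, $k\ge1$, $0<\alpha\le d$, and $\bar\alpha=\min\{\alpha,1\}$. One can estimate $\tr A^k$ with RMSE $\cO(\alpha)$ and storage $\cO(kd)$ from
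\[
\cO\Bigl(\frac{kd^2}{\max\{\alpha,1\}}\Bigl[1+k^4\cC\bigl(\sqrt{\bar\alpha/d}\bigr)\Bigr]+k^4\cC(\alpha/d)\Bigr)
\]
evaluations.
\end{lemma}
\begin{proof}
Process $n=\lceil d/\max\{\alpha,1\}\rceil$ unit probes in sequence. If $\alpha\le1$, use $e_1,\ldots,e_d$. Otherwise use independent Rademacher vectors divided by $\sqrt d$. The sum $(d/n)\sum_zz^\top A^kz$ equals $\tr A^k$ in the first case. In the second, it is unbiased with variance at most $2d/n\le2\alpha^2$. Condition on the probes from now on.

For a probe $z$, run two independent chains
\[
u_0=v_0=z,\qquad u_{j+1}=Au_j+\omega_j,\qquad v_{j+1}=Av_j+\omega_j'\qquad(0\le j\le k-2).
\]
Here $\omega_j,\omega_j'$ are the errors of Lemma~\ref{lem:measure}(a) with $\beta^2=\bar\alpha/(k^2d)$. Define
\[
T_z=\sum_{j=0}^{k-1}u_{k-1-j}^\top Av_j-\sum_{j=0}^{k-2}u_{k-1-j}^\top v_{j+1}.
\]
Pairing terms gives $T_z=z^\top Av_{k-1}-\sum_{j\le k-2}u_{k-1-j}^\top\omega_j'$. Unrolling both recursions then gives the exact identity
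\begin{equation}
T_z=z^\top A^kz-\sum_{i+j\le k-2}\omega_i^\top A^{k-2-i-j}\omega_j' .
\label{eq:identity}
\end{equation}

Each step multiplies $\E\|u_j\|^2$ by at most $(1+\beta)^2+d\beta^2\le1+4/k$. Thus
\[
\E\|u_j\|^2\le e^4,\qquad\|\E\omega_j\|\le e^2\beta,\qquad\E\omega_j\omega_j^\top\preceq2e^4\beta^2I,
\]
and likewise for the second chain. By independence of the chains, each summand in \eqref{eq:identity} has mean $\cO(\beta^2)$ and second moment $\cO(d\beta^4)$. There are at most $k^2$ summands, so their sum has mean $\cO(\bar\alpha/d)$ and standard deviation $\cO(\bar\alpha/\sqrt d)$. Different probes are processed independently. Their total contribution to $(d/n)\sum_zT_z$ therefore has $L^2$ norm $\cO(\bar\alpha(1+\sqrt{d/n}))=\cO(\alpha)$.

The estimator is $(d/n)\sum_zT_z$, with each of the $nk$ unknown numbers $u_{k-1-j}^\top Av_j$ replaced by a fresh measurement from Lemma~\ref{lem:measure}(b). Use accuracy $\beta'=\alpha/(kd)$ and count parameter $nk$. Given the chains, the sum of the measurement errors has squared bias and variance each at most $nk\beta'^2\Sigma$, where
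\[
\Sigma=\sum_{z,j}\|u_{k-1-j}\|^2\|v_j\|^2,\qquad\E\Sigma\le e^8nk .
\]
This adds $\cO(dk\beta')=\cO(\alpha)$ to the RMSE.

The total cost is $\cO(nkd(1+\cC(\beta))+\cC(\beta'))$. The stated form follows from $n\le2d/\max\{\alpha,1\}$ and $\cC(x/k)\le k^4\cC(x)$.
\end{proof}

As in multilevel trace estimation \cite{hallman}, later terms of \eqref{eq:series} receive smaller budgets.

\begin{theorem}[Matrix-free evaluation cost]\label{thm:free}
In the setting of Theorem~\ref{thm:minimax}, there is an estimator of $\cL$ with RMSE at most $\eta$ that uses
\[
\cO_\kappa\bigl(\Psi(\eta)+d^2\log^2(2/\eta)\bigr)
\]
evaluations and stores $\cO_\kappa(d\log(d/\eta))$ numbers. The implied constants are polynomial in $\kappa$ and depend on no other parameter.
\end{theorem}
\begin{proof}
Set $\alpha_k=\alpha_0\gamma^{-k/2}$ with $\alpha_0=c_0\eta/\kappa$, where $c_0\le1$ is a small absolute constant. In \eqref{eq:series}, estimate $\tr A^k$ by Lemma~\ref{lem:moment} with tolerance $\alpha_k$ if $\alpha_k\le d$. Otherwise replace it by zero, with error at most $d<\alpha_k$. The RMSE is $\cO(\sum_k\gamma^k\alpha_k)=\cO(\kappa\alpha_0)$, which is at most $\eta$ for small $c_0$.

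For $t\ge1$, we have $\cC(tx)\le t^{-2}\cC(x)$. Also $\min\{\alpha_k,1\}\max\{\alpha_k,1\}=\alpha_k$. By \eqref{eq:split}, the cost terms containing $\cC$ therefore sum to
\[
\cO\Bigl(\Psi(\alpha_0)\sum_kk^5\gamma^{k/2}\Bigr)=\cO(\kappa^{10}\Psi(\eta)).
\]
The other terms sum to $\cO(d^2\sum_kk\min\{1,\gamma^{k/2}/\alpha_0\})=\cO(\kappa^2d^2\log^2(\kappa/\eta))$. The largest degree used is $\cO(\kappa\log(\kappa d/\eta))$, which gives the storage bound.
\end{proof}

For fixed positive $\sigma/(\mu r_0^2)$, the logarithmic term is absorbed by $\Psi(\eta)$. With bounded $\kappa$, the matrix-free estimator is then minimax optimal up to a constant factor.

\subsection{Comparison of Evaluation Budgets}

Table~\ref{tab:cost} compares the budgets that each result certifies for accuracy $\eta$, with $\mu,L,r_0,\sigma,M_4$ fixed. The SPSA-SLQ rows omit logarithms. They use $m=\cO(\log(d/\eta))$ and $n_v\asymp d/\eta^2$, as in \cite[Remark~1]{zs}, together with $c=h/\sqrt d$ and $\nu=d^2\sigma^2/(4h^4)$.

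The bound of \cite{zs} calls for $h^2\asymp\eta/(C_md^2)$ and $N\asymp C_m^2(d+\nu)d^2/\eta^2$. Bound \eqref{eq:B} calls only for $h^2\asymp\eta/d$ and $N\asymp(d+\nu)d/\eta$. When $M_4=0$, both take $h\asymp r_0$.

\begin{table}[h]
\centering
\caption{Evaluation budgets for accuracy $\eta\le1$. The first three rows are sufficient; the last is necessary and sufficient.}
\label{tab:cost}
\begin{tabular}{@{}lllll@{}}
\toprule
Result & Guarantee & $\sigma=0$ & $\sigma>0,\ M_4=0$ & $\sigma,M_4>0$\\
\midrule
SPSA-SLQ, \cite[Thm.~1]{zs} & restricted RMSE & $C_m^2d^4/\eta^4$ & $C_m^2d^5/\eta^4$ & $C_m^4d^9/\eta^6$\\
SPSA-SLQ, Theorem~\ref{thm:global} & RMSE & $d^3/\eta^3$ & $d^4/\eta^3$ & $d^6/\eta^5$\\
Matrix-free, Theorem~\ref{thm:free} & RMSE & $d^2\log^2(2/\eta)$ & $d^3/\eta+d^2/\eta^2$ & $d^4/\eta^4$\\
Minimax, Theorem~\ref{thm:minimax} & probability $2/3$ & $d^2$ & $d^3/\eta+d^2/\eta^2$ & $d^4/\eta^4$\\
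\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

With two safeguards, SPSA-SLQ has an RMSE bound over all runs that needs no residual margin and no smallness condition on the product errors. Under independent evaluation noise, the optimal cost over all methods is \eqref{eq:psi} up to absolute constants. At a fixed positive noise level and bounded condition number, this cost is attainable without forming the Hessian.

We have not optimized the constants or tested the estimators numerically. The lower bound does not cover shared random inputs, which can reduce noise, and the minimax cost for tolerances that grow with $d$ is left open.

\end{document}
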